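# A Constant-Factor Approach to the Core in Average-Loss Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In many clustering tasks the data points are agents who care about the other members of their cluster rather than about a center. Such a clustering is proportionally fair, or in the core, if no group large enough to deserve a cluster would unanimously prefer to form one. When an agent's loss is its average distance to its cluster, the core can be empty. The best known approximation for $n$ agents and $k$ clusters has been $O(n/k)$, and Caragiannis, Micha, and Shah (2024) asked whether a constant is always attainable. We show that it is. We give a deterministic polynomial-time algorithm that finds a clustering in the $O(1)$-core in every metric space. The same absolute constant holds for every power mean of the distances with exponent at least one.

## 1 Introduction

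Clustering is often used to form groups that have no center. Students are divided into teams, and clients in federated learning are divided into groups that each train one model. Each participant then judges the outcome by who else is in its group. A natural fairness requirement is that any $n/k$ of the $n$ participants are entitled to one of the $k$ clusters, so no such group should be able to gain much by leaving together.

If each agent cares about the *farthest* member of its cluster, it is enough to repeatedly remove the smallest ball containing $n/k$ agents. The *average* distance is harder. A tight group that is a few members short can recruit them from far away at little cost, so a local decision can be upset by very distant agents.

For example, let $\tau=n/k$ be large. Take two sets $A$ and $B$ of $\tau-1$ coincident agents at distance $1$ from each other, and an agent $f$ at distance $\sqrt\tau$ from both. Everyone else is very far away, and only one cluster is available for these agents. If $A$ is completed with a member of $B$, then every member of $B\cup\{f\}$ gains a factor $\Omega(\sqrt\tau)$ by leaving. Once they have left, $B$ gains as much again by replacing $f$ with a member of $A$, and the deviations cycle. The single cluster $A\cup B\cup\{f\}$ breaks the cycle. However, it fails if a poorly served agent sits at distance $\tau^{3/4}$, because $A$ would leave with that agent.

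Our algorithm postpones such decisions. Nearly complete groups are linked to one another and keep searching for members. If the search succeeds, each group gets a cluster. If it fails for long enough, we show that one group can be absorbed by its neighbors, and that all remaining recruits are too far away to tempt anyone.

### 1.1 Definitions and Preliminaries

**Non-centroid clustering.** We are given a set $N$ of $n$ agents, a pseudometric $d$ on $N$, and an integer $k\ge1$. A *clustering* is a partition of $N$ into at most $k$ clusters, and $C(j)$ denotes the cluster of agent $j$. We write $\tau=\lceil n/k\rceil$.

**Loss.** Fix $p\ge1$. The loss of agent $j$ in a set $S\ni j$ is
$$\ell_j(S)=\Big(\frac1{|S|}\sum_{i\in S}d(i,j)^p\Big)^{1/p}.$$
The case $p=1$ is the *average loss*. Nothing essential is lost by reading the paper with $p=1$.

**$\alpha$-core.** A clustering is in the $\alpha$-core if there is no $S\subseteq N$ with $|S|\ge n/k$ such that $\alpha\,\ell_j(S)<\ell_j(C(j))$ for all $j\in S$.

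### 1.2 Related Work

Chen et al. (2019) introduced proportional fairness for clustering with centers. Their Greedy Capture algorithm grows balls and achieves a factor of $1+\sqrt2$. Later work on that model includes Micha and Shah (2020) and Cookson, Deltl, and Oh (2026a, 2026b).

The closest work to ours is that of Caragiannis, Micha, and Shah (2024), who defined the model above. They adapted Greedy Capture to obtain the $2$-core for the maximum loss and the $O(n/k)$-core for the average loss. For the average loss they also showed that no factor below $(1+\sqrt3)/2$ can be guaranteed, obtained a constant for a weaker property called fully justified representation, and left the existence of an $O(1)$-core open. Bredereck et al. (2025) showed that the exact core can be empty for the maximum loss. Cookson, Shah, and Yu (2026) study losses that combine the centroid and non-centroid models.

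Individual preference stability (Ahmadi et al., 2022) also uses average distances and admits a constant approximation (Aamand et al., 2023). It concerns one agent moving to an existing cluster, rather than a group forming a new one.

We take ball growing from Greedy Capture. Accumulating a cost while a ball grows is familiar from facility location (Jain and Vazirani, 2001; Mettu and Plaxton, 2003). Our proofs do not rely on any external result.

### 1.3 Our Contributions

We remove the dependence on $n/k$ without using extra clusters and without raising the size required of a deviating group.

**Theorem 1.** *For every pseudometric, every $k$, and every $p\ge1$, there is a clustering in the $2^{37}$-core. For each fixed integer $p$, a deterministic algorithm finds one in polynomial time.*

Taking $p=1$ answers the question of Caragiannis, Micha, and Shah. Taking $p=2$ and squaring gives the analogue for the $k$-means cost.

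**Corollary 2.** *A clustering in the $O(1)$-core always exists, and can be found in polynomial time, when the loss is the average distance or the average squared distance.*

The constant is large, and we have not tried to reduce it. The result determines the order of the best possible factor, but it improves numerically on $O(n/k)$ only for very large clusters.

## 2 The Algorithm

**Stages and stamps.** Let $\delta$ be the smallest positive distance. (If there is none, every clustering is in the core.) The algorithm runs in *stages* $t=t_0,16t_0,16^2t_0,\dots$, where $t_0=2^{-27}\delta/n$. The letters $t,x,y,z,D$ always denote stages. We put $b=16^p$ and often use that, for real $\rho>0$,
$$\sum_{y\le\rho}y^p\le\tfrac{16}{15}\rho^p.\tag{1}$$
Each agent $j$ carries a *stamp* $L_j$. Its final value will bound the agent's loss up to a constant.

**Sites.** A *site* $Y$ is a candidate cluster. It has a center $c_Y\in N$, a *body* $B_Y$ of at most $\tau$ agents, a *shortfall* $s_Y=\tau-|B_Y|$, and a *meter* $\mu_Y$ that tracks the cost of its search for members.

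A site is born *waiting* and may later *commit*, at a stage we call $t_Y$. At that moment $s_Y$ and $\mu_Y$ are frozen. The site receives $s_Y$ empty *slots* for additional agents, and a *cap* $y_Y$, initially equal to $t_Y$.

An agent is *free* if it is in no body, slot, or output cluster. It is *unplaced* if it is free or in the body of a waiting site. Initially all agents are free.

**Trees.** The sites form a forest in which every waiting site is a root. The *demand* of a root is the number of empty slots in its tree, plus its shortfall if it is waiting.

A committed root $X$ can be *attached* as a child of a waiting site. We then record the stage $a_X$, the set $E_X$ of slots in the tree of $X$ that are empty at that moment, and the *weight* $w_X=|E_X|$. Attachment gives $X$ a claim to $w_X$ members of its parent's body, which may or may not be exercised. We write $W_Y(y)$ for the total weight of the children of $Y$ that were attached at stage $y$.

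After each birth in Step 2, each single addition in Step 3, and each attachment, we apply two rules. Here $t$ is the current stage.

- **(R1)** A waiting site $Y$ commits if its children have total weight at least $s_Y$.
- **(R2)** If a committed root $Y$ has demand zero, call $\mathrm{Release}(Y,t)$.

Children are always fed in order of attachment. All other unspecified choices are arbitrary.

> **Algorithm 1 (stage $t$).**
>
> **Step 1.** For each waiting site $Y$, increase $\mu_Y^p$ by $s_Yt^p/\tau$. Then call $\mathrm{Feed}(X)$ for each child with $a_X<\mu_Y$. If now $s_Y>\tau/8$, *disband* $Y$: feed its remaining children, free its body, and delete it.
>
> **Step 2.** While some $c\in N$ has at least $7\tau/8$ free agents within distance $t/16$, create a waiting site with center $c$ and meter $t$. Its body consists of these agents (any $\tau$ of them if there are more), each stamped $t$.
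>
> **Step 3.** For each root $Y$, while $Y$ is in the forest and some free agent is within $t/4$ of $c_Y$, stamp that agent $t$. Add it to $B_Y$ if $Y$ is waiting, and to an empty slot of the tree otherwise.
>
> **Step 4.** While two waiting sites have centers within distance $t$, name them $X$ and $Y$ so that the demand of $X$ is at most that of $Y$. Feed all children of $X$, commit $X$, and attach it to $Y$.
>
> **Step 5.** For each root $X$ that committed before stage $t$, if some waiting site has its center within $t/2$ of $c_X$, attach $X$ to it.
>
> **Step 6.** While some site $Z$ and stage $y$ satisfy $\min\{s_Z,W_Z(y)\}\,t^p>\tau y^p$, call $\mathrm{Dissolve}(Z,y)$.

We stop after the first stage $t\ge16\operatorname{diam}(N)$ that ends with no committed site in the forest. The unplaced agents, if any, form one last cluster and receive stamp $\infty$.

The algorithm uses three procedures. Feed exercises a claim, Release turns a tree into clusters, and Dissolve does the same with one cluster fewer.

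> **Feed$(X)$.** Move the $w_X$ members of the parent's body with the smallest stamps into the slots $E_X$, and restamp them $a_X$. Detach $X$ and call $\mathrm{Release}(X,a_X)$.
>
> **Release$(Y,D)$.** Define the *horizon* $D_Y=D$ and the *level*
> $$\lambda_Y=\max\big\{\mu_Y,\ \min\{y_Y,\ (s_Y/\tau)^{1/p}D\}\big\}.$$
> 1. Collect the agents in the slots of $Y$ itself into a set $C_Y$.
> 2. For each child with $a_X<\lambda_Y$, collect the agents in $E_X$ into $C_Y$, leaving those slots empty, and call $\mathrm{Feed}(X)$.
> 3. Add the rest of $B_Y$ to $C_Y$, replacing each such agent's stamp $L_j$ by $\max\{L_j,\lambda_Y\}$. Output $C_Y$.
> 4. Call $\mathrm{Release}(X,D)$ for each remaining child, and remove $Y$ from the forest.
>
> **Dissolve$(Z,y)$ at stage $t$.** Let $R$ be the root of the tree containing $Z$. Commit $R$ if it is waiting.
> 1. Set $y_Z=y$. For each proper ancestor $Y$ of $Z$, set $y_Y=a_X$, where $X$ is the child of $Y$ on the path to $Z$.
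> 2. For each $Y$ on the path from $R$ to $Z$ with $s_Yt^p>3b\tau y_Y^p$, move the agents in its own slots into the sets $E_X$ of its children with $a_X>y_Y$. Add at most two agents to each slot.
> 3. Call $\mathrm{Release}(R,t)$ with one change. Instead of outputting $C_Z$, split it into $W_Z(y)$ bundles by adding each agent in turn to a bundle with the smallest $\sum L_j^p$. Add one bundle to each slot in the sets $E_X$ of the children of $Z$ with $a_X=y$.

### 2.1 The Number of Clusters

We begin with some invariants.

**Lemma 3.**

*(a) Except while Step 1 or Step 4 is feeding its children or disbanding it, a waiting site satisfies $\sum_Xw_X<s_Y\le\tau/8$, where the sum is over its children. At commitment, $s_Y\le\tau/8$, or $s_Y\le\tau/4$ if $Y$ plays the role of $X$ in Step 4. Its children then have total weight at most $s_Y$, not counting a child whose attachment triggered (R1). In particular, $\sum_{y<t_Y}W_Y(y)\le s_Y$.*

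*(b) After Step 1 of stage $t$, a waiting site has $\mu_Y\le t$, and $\mu_Y\le a_X$ for each child. Until $Y$ is released, each $j\in B_Y$ has $d(j,c_Y)\le L_j/4$, and $\sum_{j\in B_Y}L_j^p\le2\tau\mu_Y^p$.*

*(c) If $Q$ is in the subtree of a child $X$ of $Y$, then $t_Q\le a_X$ and $d(c_Q,c_Y)\le\frac{16}{15}a_X$.*

*(d) $\mathrm{Feed}(X)$ always finds $w_X$ body members with stamps at most $a_X$.*

*(e) $\mathrm{Release}(Y,D)$ gives each site $Q$ in the subtree of $Y$ a horizon $t_Q\le D_Q\le D$ and a level $\lambda_Q\le y_Q\le t_Q$. An agent that ceases to be unplaced in stage $t$ never becomes unplaced again, and its final stamp is at most $t$.*

*Proof.* (a) The bounds for waiting sites are enforced by (R1), Step 2, and disbanding. Feeding a child transfers its weight to the shortfall, so feeding all children less than doubles the shortfall. Step 3 lowers the shortfall by one at a time, so if it triggers (R1), the total weight equals $s_Y$.

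(b) The meter is born equal to $t$, and inductively $\mu_Y^p\le t^p/16+t^p/8$ at later stages. Older children with $a_X<\mu_Y$ have been fed, and new children have $a_X=t$. The distance bound is immediate from Steps 2 and 3.

At most $\tau$ agents join the body in the stage of birth. Suppose a later stage $t$ starts with shortfall $s$. Then $\tau\mu_Y^p$ grows by $st^p$, while at most $2s$ agents join, each with stamp $t$.

(c) The edge above $X$ has length at most $a_X$, and $t_X\le a_X$. A site with children can be attached only in Step 5, at a stage after its commitment. So attachment stages strictly decrease down every path, and we sum a geometric series.

(d) If $X$ is fed, then its parent $Y$ was still waiting just after $X$ was attached. This is clear in Steps 1 and 4. In Release it holds because $a_X<\lambda_Y\le\max\{\mu_Y,y_Y\}\le t_Y$. At that moment the body had at least $7\tau/8$ members, all with stamps at most $a_X$, and the children had total weight below $\tau/8$. Only these children can be fed between then and the feeding of $X$.

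(e) A cap $y_Q$ is either $t_Q$ or the attachment stage of a child. So $\mu_Q\le y_Q$ by (b), which gives $\lambda_Q\le y_Q\le t_Q$. A child $X$ of $Y$ is released with horizon $D$ or $a_X$, and $t_X\le a_X\le t_Y\le D$. The claim about stamps follows by inspecting the procedures. ∎

Step 6 limits how long a committed site can keep searching.

**Lemma 4.** *Suppose $Y$ is committed and is not released before stage $D\ge t_Y$. Then*
$$\min\{s_Y,W_Y(y)\}\,D^p\le b\tau y^p\quad\text{for all }y,\tag{2}$$
$$s_YD^p\le2b\tau t_Y^p.\tag{3}$$
*If $Y$ committed by (R1), the factor $2$ in (3) can be replaced by $16/15$.*

*Proof.* Consider the inequality
$$\min\{s_Y,W_Y(y)\}\,t^p\le\tau y^p.\tag{4}$$
It holds for a waiting site after Step 1 of stage $t$, and for a site that commits in stage $t$. For $y=t$ this is trivial. For $y<t$ with $W_Y(y)>0$, the shortfall at the start of the stage exceeded $W_Y(y)$, so $W_Y(y)t^p\le\tau\mu_Y^p\le\tau y^p$. By Step 6, inequality (4) also holds for every site in the forest at the end of a stage. We obtain (2) by taking $t=D$ if $D=t_Y$, and $t=D/16$ otherwise.

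Inequality (3) is trivial for $D=t_Y$, which covers a root committed by Dissolve. If $Y$ committed by (R1), then $s_Y\le\sum_{y\le t_Y}\min\{s_Y,W_Y(y)\}$, and we apply (1) and (2).

It remains to treat $D>t_Y$ when $Y$ was committed and attached to a parent $P$ in Step 4. At the end of stage $D/16$ we have $s_Y=w_Y\le W_P(t_Y)$. We also have $s_Y\le2s_P$. Indeed, if the attachment triggered (R1), then $s_Y$ was at most the previous demand of $P$, which was below $2s_P$. Otherwise $w_Y\le s_P$ by Lemma 3(a). Now (4) for $P$, with $y=t_Y$ and $t=D/16$, gives (3). ∎

Next, we check that Dissolve can be carried out and that saving one cluster pays for all the empty slots of the tree.

**Lemma 5.** *Whenever Dissolve is called, there are enough slots for its second instruction, and the root has demand at most $\tau$.*

*Proof.* Let $Y$ be a site on the path with $s_Yt^p>3b\tau y_Y^p$ and with some agent to move. It has children and a nonempty slot, so it committed by (R1), and its children have total weight at least $s_Y$. By (3), $y_Y<t_Y$. By Lemma 3(a), (1), and (2), the children with $a_X\le y_Y$ have total weight at most $\frac{16}{15}b\tau y_Y^p/t^p<s_Y/2$. The other children therefore provide at least $s_Y/2$ slots.

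If the root was waiting, its demand is below $\tau/4$. Otherwise it committed by (R1), and we call it $Y_1$. Let $Y_{i+1}$ be the child whose attachment triggered the commitment of $Y_i$, for as long as this child exists and itself committed by (R1). Such a child was attached in Step 5, so $t_{Y_i}\le t/16^{i-1}$.

By Lemma 3(a), the demand of $Y_i$ at commitment was at most $2s_{Y_i}$ plus the weight of its triggering child. Demand does not increase after commitment. The last triggering child, if there is one, has weight at most $\tau/4$. So the root has demand at most $2\sum_is_{Y_i}+\tau/4$.

We use $s_{Y_i}\le\tau/8$ for $i\le2$, and $s_{Y_i}\le\frac{16}{15}\tau b^{2-i}$ from Lemma 4 for $i\ge3$. The demand is at most
$$2\Big(\frac14+\frac{16}{225}\Big)\tau+\frac\tau4<\tau.\qquad∎$$

**Lemma 6.** *The algorithm stops and outputs at most $k$ clusters. For fixed integer $p$, it runs in polynomial time.*

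*Proof.* A tree with $q$ sites contains $q\tau$ agents minus its demand. Consider a call to Release that is not nested in another one. If it comes from (R2) or Feed, it turns $q\tau$ agents into $q$ clusters. If it comes from Dissolve, it turns at least $(q-1)\tau$ agents into $q-1$ clusters, by Lemma 5.

Thus, if these calls output $m$ clusters in total, those clusters contain at least $m\tau$ agents. Since $n\le k\tau$, we have $m\le k$. If some agent remains for the last cluster, then $m\le k-1$.

A site that commits with $s_Y=0$ has no children and is released at once. By (3), every other committed site is released within $O(\log n)$ stages. There are at most $n$ non-nested releases. So the algorithm stops within $O(n\log n)$ stages of reaching $16\operatorname{diam}(N)$, which itself takes $O(\log(n\operatorname{diam}(N)/\delta))$ stages. Each stage takes polynomial time, since meters and levels can be compared through their $p$-th powers. ∎

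When the algorithm stops, there are two possibilities. Either there is one childless waiting site and no free agent, or there is no site and fewer than $7\tau/8$ agents are free. Further stages would change nothing but a meter, so in the analysis we imagine that they continue forever.

### 2.2 Bounding Each Agent's Loss

Clusters may contain very distant agents. We show that they contain few enough of them.

**Lemma 7.** *The final stamps satisfy $\ell_j(C(j))\le2^{16}L_j$ for every agent $j$.*

*Proof.* There is nothing to prove for the last cluster. Let $C_Y$ be any other output cluster, and write $D=D_Y$ and $\lambda=\lambda_Y$. We prove three claims:

1. $|C_Y|\ge3\tau/4$.
2. Every $j\in C_Y$ has $L_j\ge\lambda$ and $d(j,c_Y)\le4L_j$.
3. $\sum_{j\in C_Y}L_j^p\le36b^2\tau\lambda^p$.

Given these, the triangle and Minkowski inequalities yield
$$\ell_j(C_Y)\le4L_j+4(48b^2)^{1/p}\lambda\le(4+4\cdot48\cdot256)L_j\le2^{16}L_j.$$

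*Claim 1.* A waiting body has at least $7\tau/8$ members. It then loses at most $\tau/8$ of them, either in Step 4, after which the site has no children, or in Release. This follows from Lemma 3(a) and $\lambda\le t_Y$.

*Claim 2.* For body members, use Lemma 3(b). An agent in a slot is collected either by the slot's owner or by the parent of a site $X$ with that slot in $E_X$. In the second case, $X$ was attached before the agent arrived.

So an agent put in a slot in Step 3 is collected within the tree as it stood at that time, and an agent put in a slot by $\mathrm{Feed}(X)$ is collected within the tree of $X$. By Lemma 3(b)–(d), every site $Q$ of that tree satisfies
$$\lambda_Q\le t_Q\le L_j,\qquad d(j,c_Q)\le\tfrac14L_j+\tfrac{16}{15}L_j\le2L_j.$$

The only exceptions are agents moved by Dissolve. Such an agent goes from a site $P$ on the path, where $d(j,c_P)\le2L_j$, to the subtree of a child $X$ off the path, where $\lambda_P\le y_P\le a_X\le L_j$. The caps ensure that ne, that is, no site on the path and no such child $X$, is fed. To see that $a_X\le L_j$, note that an agent from a slot of $P$ has $L_j\ge t_P$. For an agent from $C_Z$, the condition in Step 6 gives $\lambda_Z=y$, so $L_j\ge y=a_X$.

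The agent is therefore collected by a site $Q$ in the subtree of $X$, and Dissolve does not move it again. Lemma 3(c) gives $\lambda_Q\le a_X\le L_j$ and $d(j,c_Q)\le2L_j+\frac{16}{15}L_j\le4L_j$.

*Claim 3.* By Lemma 3(b), the body contributes at most $2\tau\mu_Y^p+\tau\lambda^p\le3\tau\lambda^p$. Let $m_Y$ be the number of slots that $Y$ collects, omitting its own if Dissolve emptied them.

If its own slots are counted, then $s_YD^p\le3b\tau y_Y^p$. This holds by the test in Dissolve for sites on the path, and by (3) for all other sites. The definition of $\lambda$ then gives $s_YD^p\le3b\tau\lambda^p$. The children with $a_X<\lambda\le t_Y$ have total weight at most $\frac{16}{15}b\tau\lambda^p/D^p$, by Lemma 3(a), (1), and (2). Hence
$$m_YD^p\le5b\tau\lambda^p.\tag{5}$$

Apart from agents moved by Dissolve, each of these slots holds at most one agent, whose stamp is at most $D$. This remains true within $\mathrm{Feed}(X)$, because slots outside $E_X$ were filled before $X$ was attached.

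Now consider a call $\mathrm{Dissolve}(Z,y)$ at stage $t$. A slot in $E_X$ also lies in $E_{X'}$ for every site $X'$ between its owner and $X$. It is therefore emptied before any Feed that involves it, so moved agents are collected only by sites of horizon $t$.

The bound on the body and inequality (5) apply to $Z$ as well, and $Z$ collects no moved agent. Thus
$$\sum_{j\in C_Z}L_j^p\le(3+5b)\tau y^p\le6b\,W_Z(y)\,t^p.$$
Every stamp is at most $t$, so each bundle has $\sum L_j^p\le(6b+1)t^p$. The subtrees that receive moved agents are disjoint, so a slot receives either one bundle or at most two agents.

In all cases, each slot collected by $Y$ contributes at most $7bD^p$. By (5), the total is at most $(3+35b^2)\tau\lambda^p\le36b^2\tau\lambda^p$. ∎

### 2.3 Ruling Out Deviations

The level of a site is set as though every missing member had to come from the horizon. The next lemma justifies this: nearer agents are already served too well to be recruited. The symbol $L_j$ now denotes the final stamp.

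**Lemma 8.** *Let $Q$ be a released site, and let $x$ be a stage with $t_Q<x$ and $16x<D_Q$. Every agent $j$ with $d(j,c_Q)\le x/8$ has $L_j\le16x$.*

*Proof.* Suppose $L_j>16x$. By Lemma 3(e), $j$ is unplaced and $Q$ is in the forest through the end of stage $16x$.

Let $R$ be the root of the tree containing $Q$ at the start of stage $x$. All its edges were attached by stage $x/16$, so $d(j,c_R)\le x/8+x/15\le x/4$. The site $R$ is not disbanded or released during these two stages, and it does not play the role of $X$ in Step 4, since each of these events would release $Q$.

After Step 3 of stage $x$, the agent $j$ is therefore not free. It lies in the body of a site $Y$ that is still waiting at the end of the stage, and $d(c_Y,c_R)\le x/2$. After Step 4, the centers of waiting sites are more than $x$ apart. There are three cases.

- If $R$ is waiting at the end of stage $x$, then $R=Y$.
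- If $R$ committed before stage $x$, then Step 5 attaches it to $Y$, the only waiting site within distance $x/2$.
- If $R$ commits during stage $x$, it does so by (R1) and remains a root. We then repeat the argument at stage $16x$, where the second case applies.

Thus, by the end of stage $16x$, the agent $j$ has joined the body of a waiting site $Y$, and $Q$ lies in the subtree of a child $X$ of $Y$ with $a_X\le16x$.

The child $X$ is never fed, since that would give $D_Q\le a_X$. It follows that $Y$ is never disbanded and that $\lambda_Y\le a_X$. It also follows that every child of $Y$ that is fed was attached before $X$. Whether $j$ is fed to such a child or stays in the body, its final stamp is at most $16x$. This is a contradiction. ∎

We can now find a well-served member in every group of $\tau$ agents.

**Lemma 9.** *Let $|S|=\tau$, $c\in N$, and $\sum_{j\in S}d(j,c)^p\le\tau r^p$. Let $x_*$ be the first stage that is at least $128r$. Let $x_j$ be the first stage that is at least $\max\{x_*,8d(j,c)\}$. Then some $j\in S$ has $L_j\le2^{10}x_j$.*

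*Proof.* Suppose $L_j>2^{10}x_j$ for all $j\in S$. In particular, each $j\in S$ is unplaced at the end of stage $x_j$. Since $x_j\le\max\{x_*,128d(j,c)\}$,
$$\sum_{j\in S}x_j^p\le2\tau x_*^p.\tag{6}$$
Let $S_0=\{j\in S:d(j,c)\le8r\}$. Markov's inequality gives $|S_0|\ge7\tau/8$, and every $j\in S_0$ has $x_j=x_*$.

*Finding a site.* After Step 2 of stage $x_*$, some member of $S_0$ lies in a body and is within $x_*/16$ of its center. Either this was already true after Step 1, or all of $S_0$ was free, in which case Step 2 could not finish without taking one of its members.

Call this site $Y$. Then $d(c,c_Y)\le x_*/8$, so
$$d(j,c_Y)\le x_j/4\quad\text{for all }j\in S.\tag{7}$$
The site $Y$ is waiting at the end of stage $x_*$, because that member of $S_0$ is still unplaced.

*Its meter stays small.* We show by induction that, at the end of each stage $x\ge x_*$ at which $Y$ is still waiting,
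$$B_Y\supseteq\{j\in S:x_j\le x\}.\tag{8}$$
An agent with $x_j=x$ is unplaced, and it is not free, by (7) and Step 3. The waiting site containing it has its center within $x/2$ of $c_Y$. By Step 4, that site is $Y$.

It remains to check that members of $S$ are not removed. Suppose (8) holds through stage $x$. Then the shortfall of $Y$ at the end of each stage $z\in[x_*,x]$ is at most $|\{j\in S:x_j>z\}|$. After the meter is updated at stage $16x$, inequalities (1) and (6) give
$$\mu_Y^p\le x_*^p+\frac1\tau\sum_{j\in S}\sum_{z<x_j}(16z)^p\le\Big(1+\frac{32}{15}\Big)x_*^p.$$
So $\mu_Y\le4x_*$. Agents fed to children with $a_X<\mu_Y$ receive final stamps below $4x_*$, and hence are not in $S$. The body still contains $S_0$, so $Y$ is not disbanded. Any other removal from $B_Y$ happens only when $Y$ commits or afterwards. This proves (8).

*Its level is large.* A waiting site has fewer than $\tau$ members, so (8) implies that $Y$ eventually commits. It does so at a stage $t_Y>x_*$, with $\mu_Y\le4x_*$.

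Let $U=\{j\in S:x_j\ge t_Y\}$. After Step 1 of stage $t_Y$, the body contains $S\setminus U$. Feeding in Step 4 can at most double the shortfall, so
$$s_Y\le2|U|.$$
That feeding removes fewer than $\tau/8$ agents. Hence the committed body contains a member of $S_0$, which joined by stage $x_*$. Its final stamp is at most $\max\{x_*,\lambda_Y\}$, so $\lambda_Y>2^{10}x_*$. As $\mu_Y\le4x_*$, the definition of the level gives
$$s_YD_Y^p>\tau(2^{10}x_*)^p.$$

*Some member lies inside the horizon.* In particular, $U$ is nonempty. Choose $j\in U$ with the smallest $x_j$. By (6),
$$x_j^p\le\frac{2\tau x_*^p}{|U|}\le\frac{4\tau x_*^p}{s_Y}<4\Big(\frac{D_Y}{2^{10}}\Big)^p\le\Big(\frac{D_Y}{256}\Big)^p.$$
Since $x_j\ge t_Y$ and (7) holds, Lemma 8 applies with $Q=Y$ and $x=16x_j$. It gives $L_j\le256x_j$, a contradiction. ∎

**Proof of Theorem 1.** Lemma 6 gives the number of clusters and the running time. Let $S$ be any set of at least $n/k$ agents, so that $|S|\ge\tau$. Choose $c\in S$ minimizing $\ell_c(S)$, and put $r=\ell_c(S)$.

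Every $j\in S$ has $r\le\ell_j(S)$. Averaging the triangle inequality over $S$ also gives $d(j,c)\le\ell_j(S)+r\le2\ell_j(S)$.

The $\tau$ members of $S$ closest to $c$ satisfy the hypothesis of Lemma 9. The agent $j$ that it provides has $x_j\le\max\{t_0,2^{11}\ell_j(S)\}$. By Lemma 7,
$$\ell_j(C(j))\le2^{26}x_j\le\max\Big\{\frac{\delta}{2n},\ 2^{37}\ell_j(S)\Big\}.$$
Every positive loss is at least $\delta/n$, so $\ell_j(C(j))\le2^{37}\ell_j(S)$. Thus $S$ does not violate the $2^{37}$-core. ∎

## 3 Conclusion and future directions

We showed that proportional fairness under the average loss can be guaranteed up to an absolute constant, in polynomial time and in every metric space.

The best constant remains open. For the average loss it lies between $(1+\sqrt3)/2$ and $2^{37}$, and a practical bound will probably need a simpler algorithm. Our algorithm also produces some clusters with many more than $n/k$ members. It would be useful to know what can be achieved when cluster sizes are capped. Finally, one could ask for the same guarantee when only a sample of the agents is observed.
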